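# Time Series Clustering on Fine Grids

Claude

*Autonomous unpublished manuscript*

## With sublinear MinPts, DBSCAN finds at most one macroscopic cluster of core points among Gaussian curves with a common covariance and smooth means.

# Abstract

DBSCAN is consistent for time series evaluated at a fixed number of time points. We study what it returns when that number grows, at any rate, or when whole curves are compared in $L^2$. Suppose the law of the data lies within constant factors of a finite mixture of Gaussian processes with a common covariance of infinite rank, whose means differ by functions smoother than the sample paths. We prove that all but $o(n)$ of the core points lie in a single cluster, simultaneously for all radii and all density thresholds up to any $k_n=o(n)$. This holds for every fixed distance between the classes, and it covers single linkage and HDBSCAN\*. If the means lie in the Cameron–Martin space, membership of that cluster is asymptotically independent of the true labels. For Gaussian mixtures with polynomially decaying eigenvalues, the smoothness condition is sharp up to a constant factor.

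# 1. Introduction and Motivation

A researcher who clusters a panel of firms or assets wants groups that contain a reasonable share of the panel. DBSCAN (Ester *et al.*, 1996) is attractive for this purpose, since it needs neither a model nor the number of groups.

Waltz (2024) proposes to apply DBSCAN to multivariate time series without dimensionality reduction. Each series is evaluated at $d$ time points and flattened into a vector, and Hartigan consistency is shown for fixed $d$. The grid stands in for the underlying functions, and that paper describes the choice of $d$ as a trade-off: a finer grid distinguishes more functions but requires more series. One would then expect that a fine grid and a large enough sample recover the classes.

We show that this fails in a basic model of functional data, and that no sample size repairs it. Take two classes of Brownian paths with different linear trends, and any grid with $d\to\infty$. Let an oracle see the data and choose the radius and a sublinear density threshold. The second largest cluster still has $o(n)$ members.

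As in Waltz (2024), distances are Euclidean and clusters consist of core points. The law of the data is assumed to lie within constant factors of a finite Gaussian mixture with a common covariance, whose rank is infinite or tends to infinity. The paper makes three contributions.

1. If the mean differences are smoother than the sample paths, all but $o(n)$ core points lie in one cluster, uniformly over all radii and all thresholds $k\le k_n=o(n)$ (Theorem **5.2.1**). We need no decay rate for the eigenvalues and no relation between $d$ and $n$.
2. If the means lie in the Cameron–Martin space, the remaining division into cluster and noise is asymptotically independent of the labels (Theorem **5.2.2**).
3. For exact Gaussian mixtures whose mean differences are rougher than the sample paths by a constant factor, a suitably tuned DBSCAN recovers the classes (Theorem **5.3.1**). For Brownian fluctuations around piecewise Lipschitz means, both criteria depend only on the jumps of the means (Corollary **5.3.1**).

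Section 2 reviews earlier work, and Section 3 gives notation and intuition. Section 4 states the assumptions and Section 5 the results. Section 6 discusses tuning and Section 7 concludes. All proofs are collected at the end.

# 2. Review of relevant literature

## 2.1 Functional data clustering

Random curves generally have no density (Delaigle & Hall, 2010), so density-based methods use a substitute. Ciollaro *et al.* (2016) develop modal clustering for a kernel pseudo-density, while Waltz (2024) uses the density of the flattened series. Infinite dimension can also make clustering easier. Delaigle *et al.* (2019) show that well-chosen projections can cluster some functional mixtures asymptotically perfectly. Our main theorem includes mixtures of mutually singular classes, for which perfect classification is possible.

The neighbour count of DBSCAN estimates the mass of a ball around a random curve. Dereich and Lifshits (2005) study this mass for Gaussian measures. They prove a zero–one law for it using Cameron–Martin shifts, and compare it with the mass of the centred ball whose radius is smaller by the factor $\sqrt2$. Lemmata **5.1.1** and **5.1.3** and Theorem **5.2.2** develop these two ideas.

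## 2.2 Consistency results for static-data density clustering

In fixed dimension, DBSCAN and its relatives estimate the cluster tree consistently (Chaudhuri & Dasgupta, 2010; Sriperumbudur & Steinwart, 2012; Wang *et al.*, 2019), also on manifolds (Balakrishnan *et al.*, 2013). Even single linkage is *fractionally consistent*: separated high-density regions give rise to distinct clusters, each holding a positive fraction of the sample (Hartigan, 1981; Penrose, 1995). Our main theorem shows that this weak property is lost for curves.

In high dimension, Penrose (1996) shows that homogeneous continuum percolation looks locally like a branching process. Even *et al.* (2024) give a separation that suffices for single linkage to recover an isotropic Gaussian mixture. Poor performance in high dimension is often attributed to the concentration of pairwise distances (Beyer *et al.*, 1999), but distances between random curves need not concentrate. We know of no earlier theorem that bounds the number of macroscopic DBSCAN clusters for an infinite-dimensional law.

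# 3. Preliminaries

## 3.1 Notation

The data lie in a separable Hilbert space, and $B(x,\delta)$ is the closed ball. Let $\gamma=N(\theta,Q)$ be a Gaussian measure whose covariance has eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. For $\tau>0$ put
$$z_j=\frac{\lambda_j}{\lambda_j+\tau},\qquad |x|_\tau^2=\langle x,(Q+\tau)^{-1}x\rangle .$$
We use four standard facts (see Bogachev, 1998).

**(G1)** For non-empty bounded closed convex sets $F,F'$ and $0<t<1$, we have $\gamma((1-t)F+tF')\ge\gamma(F)^{1-t}\gamma(F')^t$ (Borell, 1974). Hence, for closed convex $F$, the function $(x,u)\mapsto\gamma\{y\in F:\|y-x\|^2\le u\}$ is log-concave. It is also upper semicontinuous.

**(G2)** Among all translates of a symmetric convex set, the one centred at $\theta$ has the largest measure (Anderson's inequality).

**(G3)** We have
$$\int e^{-\|y-x\|^2/2\tau}\gamma(dy)=\prod_j(1+\lambda_j/\tau)^{-1/2}\,e^{-|x-\theta|_\tau^2/2},$$
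and $\gamma(B(x,\delta))$ is at most $e^{\delta^2/2\tau}$ times this. Under the *tilted* probability proportional to the integrand, $y-x$ is Gaussian with mean $\tau(Q+\tau)^{-1}(\theta-x)$ and covariance eigenvalues $\tau z_j$.

**(G4)** Under $\gamma$, the variable $\|y\|^2$ has mean $\operatorname{tr}Q+\|\theta\|^2$ and variance $2\operatorname{tr}Q^2+4\langle\theta,Q\theta\rangle$.

## 3.2 Density clustering and DBSCAN

**Definition 3.2.1.** *Given $k\ge1$ and $\delta>0$, a sample point is a* core point *if at least $k$ other sample points lie within distance $\delta$ of it. Let $\mathcal L(k,\delta)$ be the set of core points, and join two of them if their distance is at most $\delta$. The set of* clusters *$\mathcal T(k,\delta)$ consists of the connected components. We write $\mathcal K(k,\delta)$ for a largest cluster, or $\emptyset$ if there is none.*

This is the algorithm of Waltz (2024), called DBSCAN\* by Campello *et al.* (2015). Varying $k$ gives the usual estimate of the cluster tree, and varying $\delta$ gives the HDBSCAN\* hierarchy. The case $k=1$ is single linkage with singletons removed. Clusters only grow when $\delta$ increases, $k$ decreases, or points are added.

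## 3.3 Intuition

The log-mass of the ball around a random curve receives contributions from many coordinates, so it fluctuates by an unbounded amount. Almost every curve is therefore far above the density threshold or far below it. A valley of bounded depth between two classes should not stop a curve that is far above.

The difficulty is to connect such curves *within the sample*. A typical core point may have only boundedly many neighbours, most pairs of which are not neighbours of each other, while the required chains are very long. The finite-dimensional argument covers a path by balls of radius a fraction of $\delta$. Here such balls may well be empty.

We use three devices instead. First, we repeatedly delete points of low degree from the population. This removes little of the mass that matters, and what remains is convex. Second, we find a convex *hub* near the centre in which any two points have many common neighbours. Convex combinations of the two sets form a corridor from a typical curve to the hub. Third, we reserve three coordinates to make the corridor wind through a long strip of disjoint cells. Each step then examines fresh data, and the problem becomes one of planar percolation.

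# 4. Setup

For each $n$, let $x_1,\dots,x_n$ be i.i.d. with law $P$. Let $\gamma_a=N(\theta_a,Q)$ for $a=1,\dots,C$, and let $\Gamma=C^{-1}\sum_a\gamma_a$. The space, $P$, $Q$ and the $\theta_a$ may depend on $n$. The constants $C$, $c$ and $\beta$ do not. Put
$$N_1(\tau)=\sum_jz_j,\qquad N_2(\tau)=\sum_jz_j^2,\qquad S_{ab}(\tau)=|\theta_a-\theta_b|_\tau^2 .$$
Our assumptions are as follows.

**(A1)** $c^{-1}\Gamma\le P\le c\,\Gamma$.

**(A2)** $\operatorname{tr}Q\le\beta$, $\|\theta_a-\theta_b\|^2\le\beta$, and $\liminf_n\lambda_j>0$ for every $j$.

**(A3)** There is $\tau_0>0$ such that, for all large $n$, $S_{ab}(\tau)\le N_2(\tau)/10$ for all $a,b$ and all $0<\tau\le\tau_0$.

The constants $c$ and $\beta$ are arbitrary, so the valleys may be arbitrarily deep and the classes arbitrarily far apart. To interpret (A3), note that $N_1(\tau)$ is the mean of $|W|_\tau^2$ for a centred sample path $W$. For a fixed covariance with $\lambda_j\asymp j^{-\alpha}$, both $N_1$ and $N_2$ are of order $\tau^{-1/\alpha}$. Then (A3) holds whenever the coefficients of $\theta_a-\theta_b$ in the eigenbasis are $o(\sqrt{\lambda_j})$. This is what we mean by *smoother than the sample paths*.

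The main example needs no information about the eigenvalues.

**Definition 4.0.1.** *(Smooth-mean model.) Let $W$ be a centred Gaussian process with continuous paths $[0,1]\to\mathbb R^s$ and infinite-dimensional Cameron–Martin space $H$. Let $h_1,\dots,h_C\in H$. The law of a series $X$ lies between $c^{-1}$ and $c$ times the average of the laws of $h_a+W$. We observe*
$$x=\Lambda_nX+\zeta_n\in L^2([0,1],\mathbb R^s).$$
*Here the $\Lambda_n$ are bounded linear maps with $\Lambda_nf\to f$ in $L^2$ for every continuous $f$, and $\zeta_n$ is independent centred Gaussian noise with $\sup_n\mathbb E\|\zeta_n\|^2<\infty$.*

Taking $\Lambda_nf=f$ gives whole curves. Taking the step function with values $f(1/d),\dots,f(1)$ gives the flattened series, up to a rescaling of $\delta$, for any $d=d_n\to\infty$. Gaussian measurement errors are allowed, either raw or after Nadaraya–Watson smoothing with vanishing bandwidth.

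The series need not be Gaussian. By Girsanov's theorem, the model contains every diffusion $dX=-\nabla U(X)\,dt+dB$ with $X(0)=0$, where $B$ is Brownian motion and $U$ is bounded with two bounded continuous derivatives. The potential may have any number of wells.

**Lemma 4.0.1.** *The smooth-mean model satisfies (A1)–(A3).*

# 5. Results

## 5.1 Connecting the core points

Throughout this subsection we assume (A1)–(A3), translate so that $\theta_1=0$, and take $n$ large. Constants never depend on $n$, $k$ or $\delta$. Write
$$m_{b,\delta}(x)=\gamma_b(B(x,\delta)),\qquad m_\delta(x)=\Gamma(B(x,\delta)).$$
The first lemma says that few curves lie near any small density threshold.

**Lemma 5.1.1.** *For $\varepsilon>0$ and $K>1$ there is $\ell_0>0$ such that $\Gamma\{\ell/K\le m_\delta\le K\ell\}\le\varepsilon$ for all $\delta>0$ and $0<\ell\le\ell_0$.*

Now fix $\varepsilon\in(0,1/2)$, put $R=10\sqrt{\beta/\varepsilon}$, and let $0<\delta\le2R$. Write $x=(v,\xi)$, where $v\in\mathbb R^3$ holds the first three coordinates in the eigenbasis of $Q$. Under $\gamma_b$ the two parts are independent. Let $\gamma_b'$ be the law of $\xi$, and let $\Gamma'$ be the average of these laws.

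Let $\Omega=\{\xi:\|\xi\|\le3R\}$. The letter $r$ always ranges over the integer powers of two, and
$$B_r(\xi)=\{\eta:\|\eta-\xi\|^2\le\delta^2-7r^2\}.$$
We use the same notation with any positive number in place of $r$.

The next lemma is a continuum version of the core of a graph (Seidman, 1983).

**Lemma 5.1.2.** *Fix classes $a,b$ and $\ell>0$. There are closed convex sets $F_r,F_r'\subset\Omega$, possibly empty, such that*
$$r^3\gamma_b'(F_r'\cap B_r(\xi))\ge\ell\quad(\xi\in F_r),\qquad r^3\gamma_a'(F_r\cap B_r(\eta))\ge\ell\quad(\eta\in F_r'),$$
*and, for every $K\ge4$,*
$$\sum_r\gamma_a'\{\xi\in\Omega\setminus F_r:\ r^3\gamma_b'(\Omega\cap B_r(\xi))\ge K\ell\}\le\frac{56}{\sqrt K}.$$

Assumption (A3) enters only through the construction of the hub.

**Lemma 5.1.3.** *There is a constant $A\ge1$ with the following property. For each $\delta\le2R$ there are numbers $p>0$ and $0<\rho\le\delta/\sqrt7$, a non-empty closed convex set $Z\subset\Omega$, and a set $E$ with $\gamma_a'(E)\ge1-\varepsilon$ for all $a$, such that for every $b$:*

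1. *$\gamma_b'(Z\cap B_\rho(\xi)\cap B_\rho(\xi'))\ge p$ for all $\xi,\xi'\in Z$;*
2. *$\gamma_b'(B(\xi,\delta))\le Ap$ for all $\xi\in E$;*
3. *for each $x=(v,\xi)$ with $\xi\in E$, there is $r\le\rho$ with $m_{b,\delta}(x)\le Ar^3\gamma_b'(B_r(\xi))$.*

Together these give a connection estimate in which the dimension does not appear.

**Theorem 5.1.1.** *There is a constant $K$ such that, for all $k\ge1$ and $\delta\le2R$, there is a set $G$ with*
$$\Gamma(\{m_\delta\ge Kk/n\}\setminus G)\le3\varepsilon$$
*and the following property. Any $x,y\in G$ belong to the same cluster of the sample $x,y,x_3,\dots,x_n$ with probability at least $1-\varepsilon^{4k}-e^{-n/10}$.*

## 5.2 Only one macroscopic cluster

We can now state the main result.

**Theorem 5.2.1.** *Assume (A1)–(A3), and let $k_n=o(n)$. Then*
$$\max_{1\le k\le k_n}\ \sup_{\delta>0}\ \frac{|\mathcal L(k,\delta)\setminus\mathcal K(k,\delta)|}{n}\to0\quad\text{in probability.}$$

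Since the statement is uniform, it covers every data-driven choice of $\delta$ and $k\le k_n$. It also covers variants that join core points at a larger distance, such as $\sqrt2\delta$ or $2\delta$, because this only merges clusters.

**Corollary 5.2.1.** *Under the same assumptions, for every $\varepsilon>0$, the following hold with probability tending to one.*

1. *No hierarchy $\{\mathcal T(k,\delta)\}_{\delta>0}$ with $k\le k_n$, and no hierarchy $\{\mathcal T(k,\delta)\}_{k\le k_n}$, contains two disjoint clusters of size at least $\varepsilon n$. This includes single linkage and HDBSCAN\*.*
2. *If $k_n$ is bounded, then for all $k\le k_n$ and $\delta>0$, at most $\varepsilon n$ points outside $\mathcal K(k,\delta)$ have any neighbour within distance $\delta$. In this case the border points of Ester et al. (1996) do not change the conclusion.*

One might hope that the large cluster picks out one class and leaves the others as noise. In the smooth-mean model it does not.

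**Theorem 5.2.2.** *In the smooth-mean model, let each series carry a label $Y_i$ from a finite set. Suppose the pairs $(X_i,Y_i)$ are i.i.d. from a fixed law and independent of the noise. If $k_n=o(n)$, then for every label $y$,*
$$\max_{k\le k_n}\ \sup_{\delta>0}\ \frac1n\Big|\#\{i:x_i\in\mathcal K(k,\delta),\,Y_i=y\}-\mathbb P(Y_1=y)\,|\mathcal K(k,\delta)|\Big|\to0\quad\text{in probability.}$$

## 5.3 Introducing rough means

A condition like (A3) is necessary.

**Theorem 5.3.1.** *Let $P=\sum_a\pi_a\gamma_a$ with fixed weights $\pi_a>0$, and assume (A2). Suppose there are arbitrarily small $\tau>0$ such that, for all large $n$, $S_{ab}(\tau)\ge25N_1(\tau)$ for all $a\ne b$. Then there are $k_n=o(n)$ and $\delta_n$ such that, with probability tending to one, each of the $C$ classes differs from a separate cluster of $\mathcal T(k_n,\delta_n)$ by $o(n)$ points.*

When $N_1\asymp N_2$, the thresholds in Theorems **5.2.1** and **5.3.1** agree up to a constant factor. They are explicit for the piecewise Lipschitz functions considered by Waltz (2024). Write $[f]$ for the sum of the squared Euclidean lengths of the jumps of $f$.

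**Corollary 5.3.1.** *Let class $a$ have fixed probability $\pi_a>0$ and consist of series $f_a+W$, where $W$ is standard Brownian motion in $\mathbb R^s$. Let $f_a$ be right-continuous and piecewise Lipschitz, with $f_a(0)=0$ and finitely many jumps, all in $(0,1)$. Flatten the series at $d_n\to\infty$ equally spaced times.*

1. *If $[f_a-f_b]<s/20$ for all $a,b$, the conclusion of Theorem **5.2.1** holds.*
2. *If $[f_a-f_b]>25s$ for all $a\ne b$, the conclusion of Theorem **5.3.1** holds.*

Two classes that differ by a small jump fall under the first case, although the single increment across the jump classifies them with vanishing error.

# 6. Practical considerations for the choice of $d$ and $k$

Our results do not conflict with consistency for fixed $d$. That property places no lower bound on the share of the sample in each cluster. Under (A1)–(A3), all shares but one vanish as $d\to\infty$, however slowly $d$ grows compared with $n$. A larger sample therefore cannot compensate for a finer grid. Projecting on the first $d_n\to\infty$ elements of a fixed orthonormal basis does not help either, since this is a case of Definition **4.0.1**.

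One way to avoid the conclusion is to keep the number of features bounded. Another is to take $k$ proportional to $n$.

**Remark 6.0.1.** *Let $P=(\gamma_1+\gamma_2)/2$ and $\sigma=10\sqrt{\operatorname{tr}Q}$, and suppose $\|\theta_1-\theta_2\|>10\sigma$. With probability tending to one, $\mathcal T(\lfloor n/4\rfloor,2\sigma)$ has two clusters of size at least $0.49n$.*

The usual requirement $k/n\to0$ is thus harmful here if the aim is to obtain large groups. Our results are asymptotic, however, and we prove no rate. For widely separated classes, the sample size at which the clusters merge may be extremely large.

# 7. Conclusion and Discussion

For laws comparable to a Gaussian mixture with a common covariance and smooth mean differences, DBSCAN with a sublinear threshold returns at most one macroscopic cluster of core points. For Gaussian mixtures with polynomial eigenvalue decay, success depends on how rough the mean differences are compared with the fluctuations within a class.

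Several questions remain open.

1. We have not determined the exact constant between $1/20$ and $25$ in Corollary **5.3.1**. It may depend on the growth of $d_n$.
2. We have not treated border points for unbounded $k$, or classes with different covariances.
3. The proof uses Euclidean geometry. The uniform norm and warping distances would need further ideas.

# Proofs

**Lemma 4.0.1.** Let $Q$ be the covariance of $\Lambda_nW+\zeta_n$, and let $\theta_a=\Lambda_nh_a$. Inequalities between measures survive linear maps and the addition of independent noise, which gives (A1).

The $\Lambda_n$ are uniformly bounded by the Banach–Steinhaus theorem. Hence the traces and means are bounded, and $\mathbb E\|\Lambda_nW-W\|^2\to0$ by dominated convergence. The covariance eigenvalues of $\Lambda_nW$ therefore converge to those of $W$, which are all positive. Adding noise can only increase them. This gives (A2).

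Neither operation increases Cameron–Martin norms, so $S_{ab}(\tau)\le|h_a-h_b|_H^2$. On the other hand, $N_2(\tau)\ge J/4$ whenever $\tau\le\lambda_J$. Taking $J$ large gives (A3). ∎

**Lemma 5.1.1.** We may assume $\varepsilon<1$. If $m_\delta(x)\in[\ell/K,K\ell]$, then the largest $m_{b,\delta}(x)$ lies in $I=[\ell/K,CK\ell]$. It suffices to show $\gamma_a\{m_{b,\delta}\in I\}\le\varepsilon/C$ for all $a,b$. Choose $R_1$ with $\gamma_a\{\|x\|>R_1\}\le\varepsilon/2C$ for all $a$.

In this proof only, split $x=(v,\xi)$ after the first $J$ coordinates, where $J$ is fixed below. Let $g$ be the density of $v$ under $\gamma_b$, and let $\varphi(u)=\gamma_b'\{\eta:\|\eta-\xi\|^2\le u\}$. Then
$$m_{b,\delta}(x)=\int_{\mathbb R^J}g(v+w)\,\varphi(\delta^2-|w|^2)\,dw .$$
Let $\|x\|\le R_1$, so that $\varphi(4R_1^2)\ge1/2$. By (A2) there are constants $t,c_1>0$ such that $g(v+w)/g(v)\in[1/2,2]$ for $|w|\le2t$, and $m_{b,\delta}(x)\ge c_1\varphi(\delta^2-t^2)$.

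Suppose $m_{b,\delta}(x)\in I$. Then $\varphi(\delta^2-t^2)\le\omega/2$, where $\omega=2CK\ell_0/c_1$. Since $\varphi$ is log-concave and vanishes on the negative half-line, for small $\ell_0$ we get
$$\varphi(\delta^2-4t^2)\le\omega^{3t^2/4R_1^2}\,\varphi(\delta^2-t^2)\le\tfrac12m_{b,\delta}(x).$$
So the region $|w|>2t$ contributes at most half of the integral, and
$$\tfrac12\,g(v)\Phi(\xi)\le m_{b,\delta}(x)\le4\,g(v)\Phi(\xi),\qquad\Phi(\xi)=\int_{|w|\le2t}\varphi(\delta^2-|w|^2)\,dw .$$

Given $\xi$, this confines $-2\log g(v)$ to an interval of length $2\log(8CK^2)$. Under $\gamma_a$, that variable is a constant plus a non-central $\chi^2_J$ variable. It is thus the sum of a $\chi^2_{J-1}$ variable and an independent one, so its density is $O(J^{-1/2})$. Choose $J$ so that every such interval has probability at most $\varepsilon/2C$, and then choose $\ell_0$. ∎

**Lemma 5.1.2.** We begin with an inequality that will be used twice. Let $\varphi$ be bounded, non-decreasing, log-concave and zero on the negative half-line. Put $\Delta_r=r^3\varphi(\delta^2-7r^2)$. Then
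$$\sum_r\sqrt{\Delta_r}\,\mathbf 1\{\Delta_r\le y\}\le7\sqrt y\qquad(y>0).\tag{1}$$
To see this, write $\Delta_{2r}=8e^{-\alpha_r}\Delta_r$ whenever $\Delta_r>0$. Concavity of $\log\varphi$ gives $\alpha_{2r}\ge4\alpha_r\ge0$. Up to the first $r$ with $\alpha_r>\log4$, the sequence $\Delta_r$ at least doubles at each step. From the next index onwards it at least halves. Each of the two runs contributes at most $\sqrt y/(1-2^{-1/2})$, which proves (1).

Fix $r$ and start from $F^0=F'^0=\Omega$. Define
$$F^{i+1}=\{\xi\in F^i:r^3\gamma_b'(F'^i\cap B_r(\xi))\ge\ell\},$$
$$F'^{\,i+1}=\{\eta\in F'^i:r^3\gamma_a'(F^i\cap B_r(\eta))\ge\ell\}.$$
By (G1) all these sets are closed and convex. Let $F_r$ and $F_r'$ be their intersections. The first two claims follow from continuity of measure.

Consider the bipartite graph on two copies of $\Omega$, carrying the measures $\gamma_a'$ and $\gamma_b'$, in which $\xi$ is joined to the points of $B_r(\xi)$. Let $\Delta_r(\cdot)$ be $r^3$ times the measure of the neighbours of a vertex. Let $M_r$ be the measure of the deleted vertices with $\Delta_r\ge K\ell$. This measure and the integrals below are taken over both copies.

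Charge each edge with a deleted endpoint to an endpoint that was deleted no later than the other. A deleted vertex is charged at most $\min(\Delta_r,\ell)$. Each edge has two endpoints, so
$$K\ell M_r\le\int_{\rm deleted}\Delta_r\le2\int_{\rm deleted}\min(\Delta_r,\ell)\le2\ell M_r+2\sqrt\ell\int\sqrt{\Delta_r}\,\mathbf 1\{\Delta_r<K\ell\}.$$
By (G1), inequality (1) applies at every vertex. Since $K-2\ge K/2$, summing over $r$ gives
$$\sum_rM_r\le\frac4{K\sqrt\ell}\cdot2\cdot7\sqrt{K\ell}=\frac{56}{\sqrt K}.\qquad∎$$

**Lemma 5.1.3.** We work in the $\xi$-space, so sums and products run over $j\ge4$, and $Q,\theta_b$ denote their restrictions. Put
$$\kappa=10^{-3},\qquad N=\sum_{j\ge4}z_j^2,\qquad S=\max_{a,b}S_{ab}(\tau).$$
By (A3), $S\le(N+3)/10$ for $\tau\le\tau_0$. By (A2), after decreasing $\tau_0$, we may assume that $N$ exceeds any prescribed constant on $(0,\tau_0]$.

*Choice of $\tau$.* Let $\Sigma=Q(I+2Q/\tau)^{-1}$. Its eigenvalues are $\tau z_j/(1+z_j)$. The function
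$$h(\tau)=2\operatorname{tr}\Sigma+\tau(S+2\kappa N)$$
is continuous. It tends to zero with $\tau$, because $\tau N\le2\operatorname{tr}\Sigma\to0$. If $h(\tau_0)>\delta^2$, choose $\tau<\tau_0$ with $h(\tau)=\delta^2$. Otherwise take $\tau=\tau_0$. In both cases put $7\rho^2=\kappa\tau N$.

*Part 1.* Let $\nu_b$ be the probability proportional to $e^{-\|\eta\|^2/\tau}\gamma_b'(d\eta)$. By (G3) with $\tau/2$ in place of $\tau$, it has covariance $\Sigma$ and mean $\mu_b=(I+2Q/\tau)^{-1}\theta_b$. Its normalising constant is at least $e^{-S}\prod(1+2\lambda_j/\tau)^{-1/2}$. Moreover $\mu_1=0$ and $\|\mu_a-\mu_b\|^2\le\tau S$.

Let $\xi\sim\nu_a$ and $\eta\sim\nu_b$ be independent. By (G4), $\|\xi-\eta\|^2$ has mean at most $2\operatorname{tr}\Sigma+\tau S$, and $\|\eta\|^2$ has mean at least $\operatorname{tr}\Sigma$. Both variances are at most $12\tau^2N$. Since $\delta^2-7\rho^2\ge2\operatorname{tr}\Sigma+\tau S+\kappa\tau N$, Chebyshev's inequality gives
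$$\mathbb P(\eta\notin B_\rho(\xi))=O(1/N),\qquad\mathbb P(\|\eta\|^2<\operatorname{tr}\Sigma-\kappa\tau N)=O(1/N).$$

Define
$$Z=\{\xi\in\Omega:\nu_b(B_\rho(\xi))\ge0.9\text{ for all }b\}.$$
This set is closed and convex by (G1). Markov's inequality and the choice of $R$ give $\nu_a(Z)\ge0.9$ for all $a$. For $\xi,\xi'\in Z$, the part of $Z\cap B_\rho(\xi)\cap B_\rho(\xi')$ on which $\|\eta\|^2\ge\operatorname{tr}\Sigma-\kappa\tau N$ therefore has $\nu_b$-measure at least $1/2$. Undoing the tilt proves Part 1 with
$$p=\tfrac12\prod(1+2\lambda_j/\tau)^{-1/2}\exp(\operatorname{tr}\Sigma/\tau-S-\kappa N).$$

*Part 2.* Let $E$ be the set of $\xi$ such that, for all $b$,
$$|\xi-\theta_b|_\tau^2\ge\sum z_j-\kappa N,\qquad\tau\|(Q+\tau)^{-1}(\xi-\theta_b)\|^2\ge\sum z_j(1-z_j)-\kappa N.\tag{2}$$
Under $\gamma_b'$, the two quadratic forms have the displayed sums as their means, and variances at most $2N$. By (G2) and Chebyshev's inequality, $\gamma_a'(E^c)\le4C/(\kappa^2N)\le\varepsilon$.

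If $\tau=\tau_0$, then $N\le\beta/\tau_0$ and $p\ge\frac12e^{-3\beta/\tau_0}$, so Part 2 is immediate. Otherwise $\delta^2=h(\tau)$. For $\xi\in E$, (G3) and (2) then give
$$\log\frac{2p}{\gamma_b'(B(\xi,\delta))}\ge\frac12\sum\big(z_j-\log(1+z_j)\big)-\frac32S-\frac52\kappa N .$$
On $[0,1]$ we have $z-\log(1+z)\ge(1-\log2)z^2$. The right side is thus at least $(0.1534-0.1525)N-0.45$, which is positive for large $N$.

*Part 3.* Let $\varphi(u)=\gamma_b'\{\eta:\|\eta-\xi\|^2\le u\}$ and $\Delta_r=r^3\varphi(\delta^2-7r^2)$. The density of $v$ is bounded, by (A2). Splitting $\mathbb R^3$ into the shells $\sqrt7r\le|w|<2\sqrt7r$ and using (1), we obtain
$$m_{b,\delta}(x)=O\Big(\int_{\mathbb R^3}\varphi(\delta^2-|w|^2)\,dw\Big)=O\Big(\sum_r\Delta_r\Big)=O\big(\max_r\Delta_r\big).$$
We may assume that the maximum is positive. Let it be attained at $r_*$. Since $\Delta_r\ge(r/r_*)^3\Delta_{r_*}$ for $r\le r_*$, it suffices to show $r_*=O(\rho)$.

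If $\tau=\tau_0$, then $\rho$ is bounded below and $r_*\le R$. If $r_*^2<2\tau$, the claim is also clear. So suppose that $\delta^2=h(\tau)$ and $r_*^2\ge2\tau$.

Let $\Xi=\|\eta-\xi\|^2$, where $\eta$ follows $\gamma_b'$ tilted around $\xi$ as in (G3). By (2),
$$\mathbb E\Xi\ge\tau\Big(2\sum z_j-N-\kappa N\Big)\ge\delta^2-2\tau N .$$
Add to $\Xi$ an independent exponential variable of mean $2\tau$. The sum has density proportional to $\varphi(u)e^{-u/2\tau}$.

Put $u_0=\delta^2-7r_*^2/4$. From $\Delta_{r_*/2}\le\Delta_{r_*}$ we get $\varphi(u_0)\le8\varphi(u_0-21r_*^2/4)$. By concavity, the slope of $\log\varphi$ beyond $u_0$ is at most $4\log8/(21r_*^2)\le1/(4\tau)$. The density above therefore decays at exponential rate at least $1/(4\tau)$ beyond $u_0$, so its mean is at most $u_0+4\tau$. Hence
$$\delta^2-2\tau N+2\tau\le\delta^2-7r_*^2/4+4\tau .$$
This gives $r_*^2\le3\tau N=O(\rho^2)$. ∎

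**Theorem 5.1.1.** Put $\ell=K_0k/n$, where $K_0$ is chosen at the end. Take $K_1\ge4$ with $56C/\sqrt{K_1}\le\varepsilon$, and let $K=AK_0K_1$.

*The set $G$.* Let $G$ consist of the points $(v,\xi)$ with $|v|\le R$ such that $\xi\in F_r$ for some pair of classes and some $r$ satisfying
$$r\le\rho,\qquad r^3p\ge\ell/A.\tag{3}$$
Suppose $\|x\|\le R$, $\xi\in E$ and $m_\delta(x)\ge Kk/n$. Part 3 of Lemma **5.1.3** gives $b$ and $r\le\rho$ with $r^3\gamma_b'(B_r(\xi))\ge K_1\ell$. Part 2 then gives (3). Also $B_r(\xi)\subset\Omega$. By Lemma **5.1.2**, such points lie in $G$, apart from a set of $\gamma_a$-measure at most $\varepsilon$ for each $a$. The conditions $\|x\|\le R$ and $\xi\in E$ each fail with probability at most $\varepsilon$. This proves the first claim.

*Poissonisation.* Adding points preserves the event of interest. Outside an event of probability $e^{-n/10}$, the points $x_3,\dots,x_n$ contain a Poisson process of intensity $nP/2$. By (A1) and thinning, this contains independent Poisson processes $\Pi_1,\dots,\Pi_4$, each of intensity $n\Gamma/(8c)$. It suffices to connect $x$ and $y$ using these.

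*The corridor.* Let $x\in G$, with associated $r,F_r,F_r'$. For an integer $T\ge24R^2/r^2$ and $0\le t\le T$, put
$$V_t=\Big((1-\tfrac tT)F_r+\tfrac tTZ\Big)\cup\Big((1-\tfrac tT)F_r'+\tfrac tTZ\Big).$$
Take $\xi=(1-\alpha)\xi_0+\alpha\xi_1$ with $\alpha=t/T$, $\xi_0\in F_r$ and $\xi_1\in Z$. Then
$$V_t\cap B_r(\xi)\supset(1-\alpha)\big(F_r'\cap B_r(\xi_0)\big)+\alpha\big(Z\cap B_r(\xi_1)\big).$$
By (G1), Lemmata **5.1.2** and **5.1.3**, and (3), this set has $\gamma_b'$-measure at least $\ell/(Ar^3)$. The other half of $V_t$ is treated in the same way with $\gamma_a'$.

Let $B_r^+(\xi)$ be the ball of squared radius $\delta^2-6r^2$. Its radius exceeds that of $B_r(\xi)$ by at least $r^2/4R\ge6R/T$. Every point of $V_{t'}$ is within $6R/T$ of a point of $V_t$ when $|t-t'|\le1$. Therefore
$$r^3\,\Gamma'(V_t\cap B_r^+(\xi))\ge\frac{\ell}{AC}\qquad(\xi\in V_{t'},\ |t-t'|\le1).\tag{4}$$

*The strip.* Let $L=\lceil6R/r\rceil$. The *cells* are the cubes $r(i+[0,1)^3)$ with $i\in\{-L,\dots,L\}^3$. Since $r\le R$, they lie in $[-8R,8R]^3$. On this cube the density of $v$ under each $\gamma_b$ is at least a constant $g_0>0$. Put $v_*=(5R,0,0)$.

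Order the pairs $(i_1,i_2)$ along a snake. It runs through each row of constant $i_1$, in alternating directions, with $i_1$ increasing. Take the part of the snake from the cell of $v$ to the cell of $v_*$, and let $T$ be its number of steps. This part contains at least $4R/r-2\ge2R/r$ full rows, so
$$\max(24R^2/r^2,\,2L+1)\le T<(2L+1)^2 .$$
Including the third index identifies the sites of the rectangle $\{0,\dots,T\}\times\{-L,\dots,L\}$ with distinct cells. Points in the cells of adjacent sites are at squared distance at most $6r^2$.

*The exploration.* We examine each site at most once. A *reached* site $(t,i_3)$ has a representative. This is a core point, connected to $x$, whose first part lies in the cell of the site and whose second part lies in $V_t$.

The site of $x=(v,\xi)$ is reached, with representative $x$, if $\Pi_2$ has at least $k$ points in $\text{cell}\times B_r^+(\xi)$. Next, suppose an unexamined site $(t,i_3)$ is adjacent to a reached site with representative $(v',\xi')$. Look for a point of $\Pi_1$ in $\text{cell}\times(V_t\cap B_r^+(\xi'))$, and choose one such point $(w,\eta)$ at random. It is within distance $\delta$ of $(v',\xi')$. The site is reached, with this representative, if such a point exists and $\Pi_2$ has at least $k$ points in $\text{cell}\times B_r^+(\eta)$. Continue until no site can be examined.

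Each examination uses only the Poisson points above a new cell. By (4), both counts have conditional mean at least $K_2k$, where $K_2=g_0K_0/(8cAC)$. If $K_2\ge2$, the conditional probability of failure is at most
$$q=2e^{-K_2k/8}.$$
As in Grimmett and Marstrand (1990), we compare this with independent percolation. Declare a reached site open with the probability that makes its overall conditional chance of being open exactly $1-q$. Declare failed sites closed, and give unexamined sites independent states. The result is site percolation with parameter $1-q$, and the open cluster of the starting site consists of reached sites.

Suppose there is no open path from the starting site to the site of $v_*$. Then some set of closed sites, connected when diagonal steps are allowed, meets every path between them (see Timár, 2013). Let it have $j$ sites. If $j<L$, removing its bounding box leaves the rectangle connected, so the box contains one of the two endpoints. If $j\ge L$, the whole rectangle has at most $27j^3$ sites. In either case the set contains one of at most $27j^3$ specified sites. At most $(8e)^j\le22^j$ connected sets of size $j$ contain a given site. So, for small $q$, the exploration misses the site of $v_*$ with probability at most
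$$\sum_{j\ge1}27j^3(22q)^j=O(q).$$

*Meeting in the hub.* Run this exploration separately for $x$ and for $y$, with scales $r\le r'$, say. By a union bound, both succeed with probability $1-O(q)$. They end at core points whose second parts $\xi,\xi'$ lie in $V_T=Z$. Dyadic cubes are nested, so both first parts lie in the cell of side $r'$ that contains $v_*$.

Condition on $\Pi_1$ and $\Pi_2$. Look for a point $(w,\eta)$ of $\Pi_3$ above this cell with $\eta\in Z\cap B_\rho(\xi)\cap B_\rho(\xi')$. Then look for $k$ points of $\Pi_4$ in $\text{cell}\times B_\rho(\eta)$. By Part 1 of Lemma **5.1.3** and (3), both searches succeed with probability at least $1-q$. As $r'\le\rho$, the point $(w,\eta)$ is then a core point within distance $\delta$ of both endpoints.

The total failure probability is $O(e^{-K_2k/8})$. For large $K_0$, this is at most $\varepsilon^{4k}$ for all $k\ge1$. ∎

**Theorem 5.2.1.** Fix a small $\varepsilon$. In this proof, $O(\cdot)$ hides constants depending only on $c$. Take $K$ from Theorem **5.1.1**, enlarged so that $ec/K\le\varepsilon^3$. Since $k_n/n\to0$, Lemma **5.1.1** gives, for large $n$,
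$$\Gamma\{k/(Kn)\le m_\delta\le Kk/n\}\le\varepsilon\qquad(k\le k_n,\ \delta>0).\tag{5}$$

Fix $k\le k_n$. The map $\delta\mapsto m_\delta(x)$ is continuous and non-decreasing. By (5), the jumps of $\delta\mapsto\Gamma\{m_\delta\ge Kk/n\}$ are therefore at most $\varepsilon$. So there are radii $0=\delta_0<\dots<\delta_M=2R$, with $M\le2/\varepsilon$, for which the sets
$$U_i=\{m_{\delta_i}\ge Kk/n\}$$
satisfy $\Gamma(U_{i+1}\setminus U_i)\le2\varepsilon$. Let $G_i$ be the set from Theorem **5.1.1** at radius $\delta_i$, with $G_0=U_0=\emptyset$.

With probability $1-O(\varepsilon)-o(1)$, the following hold for all $k\le k_n$ and all $i$.

(a) The sets $U_{i+1}\setminus U_i$, $U_i\setminus G_i$, $B(0,R)^c$, and the set in (5) at radius $\delta_i$, each contain $O(\varepsilon n)$ sample points. This follows from (A1) and Hoeffding's inequality, since there are $O(n/\varepsilon)$ sets in all.

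(b) At most $\varepsilon n$ points of $\mathcal L(k,\delta_i)$ have $m_{\delta_i}<k/(Kn)$. Indeed, a point with such a ball mass has $k$ neighbours with probability at most $(ec/K)^k\le\varepsilon^{3k}$. Markov's inequality bounds the failure probability by $\varepsilon^{3k-1}$, and the sum over $i$ and $k$ is $O(\varepsilon)$.

(c) At most $\varepsilon^2n^2$ ordered pairs of distinct sample points in $G_i$ fail to share a cluster of $\mathcal T(k,\delta_i)$. By Theorem **5.1.1** and Markov's inequality, the failure probability is at most $\varepsilon^{-2}(\varepsilon^{4k}+e^{-n/10})$. The sum over $i$ and $k$ is $O(\varepsilon)+o(1)$.

By averaging, (c) implies that all but $O(\varepsilon n)$ sample points of $G_i$ lie in one cluster.

Now let $\delta_i<\delta\le\delta_{i+1}$. Since $\mathcal L(k,\delta)\subset\mathcal L(k,\delta_{i+1})$, statements (a) and (b) show that all but $O(\varepsilon n)$ core points lie in $U_i$. Since clusters grow with $\delta$, statements (a) and (c) show that all but $O(\varepsilon n)$ sample points of $U_i$ lie in one cluster of $\mathcal T(k,\delta)$. Hence
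$$\mathcal L(k,\delta),\quad\mathcal K(k,\delta)\quad\text{and}\quad U_i\cap\{x_1,\dots,x_n\}\quad\text{differ by }O(\varepsilon n)\text{ points.}\tag{6}$$

For $\delta>2R$, the $n-O(\varepsilon n)$ sample points in $B(0,R)$ are mutual neighbours, and so lie in one cluster. As $\varepsilon$ was arbitrary, the theorem follows. ∎

**Corollary 5.2.1.** Two disjoint clusters in one hierarchy lie in distinct clusters at the coarser of their two levels. So Part 1 follows from Theorem **5.2.1**.

For Part 2, let $k_n\le k_0$. In the preceding proof, replace the lower limit $k/(Kn)$ in (5) and (b) by $1/(Kn)$. Lemma **5.1.1** still applies, since the ratio of the two limits is bounded. A point with $m_{\delta_i}<1/(Kn)$ has a neighbour with probability at most $c/K\le\varepsilon^3$. Thus (b) holds for all non-isolated points, with total failure probability $O(k_0\varepsilon)$. The rest of the proof is unchanged. ∎

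**Theorem 5.2.2.** By (6), the case $\delta>2R$ treated after it, and Hoeffding's inequality, it suffices to prove the following. For any sequences $\delta_n>0$ and $\ell_n\to0$, the sets $U=\{m_{\delta_n}\ge\ell_n\}$ satisfy
$$\mathbb P(x\in U,\,Y=y)-\mathbb P(x\in U)\,\mathbb P(Y=y)\to0.\tag{7}$$

Let $\gamma_0=N(0,Q)$ be the law of $\Lambda_nW+\zeta_n$, and let $|\cdot|$ be its Cameron–Martin norm. Fix $h\in H$ and put $h'=\Lambda_nh$, so that $|h'|\le|h|_H$. Let $\Psi=\log m_{b,\delta_n}$, which is finite on the support of $\gamma_0$.

By the Cameron–Martin formula, $g\mapsto\Psi(x+g)+|g|^2/2$ is the logarithm of a Laplace transform. It is therefore smooth and convex on the Cameron–Martin space. By (G1), $\Psi$ is concave. Its Hessian along that space thus has norm at most one. Consequently $\partial_{h'}\Psi$ is $|h'|$-Lipschitz along that space, and
$$|\Psi(x+h')-\Psi(x)|\le|\partial_{h'}\Psi(x)|+|h'|^2/2 .$$
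The function $\partial_{h'}\Psi$ is odd about $\theta_b$. The Gaussian Poincaré inequality then gives $\int(\partial_{h'}\Psi)^2d\gamma_b\le|h|_H^2$.

The densities $d\gamma_0/d\gamma_b$ are bounded in $L^2(\gamma_b)$, so events with small $\gamma_b$-probability have small $\gamma_0$-probability, uniformly in $n$. Combining the classes, we find that $\log m_{\delta_n}(x+h')-\log m_{\delta_n}(x)$ is bounded in $\gamma_0$-probability. Lemma **5.1.1** now yields
$$\gamma_0\big(U\,\triangle\,(U-h')\big)\to0 .$$

Let $\gamma_W$ be the law of $W$, and put $\psi_n(f)=\mathbb P(\Lambda_nf+\zeta_n\in U)$. We have shown that
$$\int\psi_n\,\phi\,d\gamma_W-\int\psi_n\,d\gamma_W\int\phi\,d\gamma_W\to0$$
whenever $\phi$ is the density of the law of $W+h$ with $h\in H$. These exponential densities span a dense subspace of $L^1(\gamma_W)$, and $0\le\psi_n\le1$. So the convergence holds for all $\phi\in L^1(\gamma_W)$. Applying it to the densities of $\mathbb P(X\in\cdot\,,Y=y)$ and $\mathbb P(X\in\cdot)$ gives (7). ∎

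**Theorem 5.3.1.** Choose $\tau=\tau_n\to0$ so slowly that the separation hypothesis holds at $\tau_n$ and $e^{-2\beta/\tau_n}\ge n^{-1/4}$. By (A2), $M=N_1(\tau)\to\infty$. Put
$$\delta_n^2=2.02\,\tau M,\qquad\Theta=\prod_j(1+\lambda_j/\tau)^{-1/2},\qquad\ell=\Theta e^{-0.51M},\qquad k_n=\lceil n\ell\rceil .$$
Then $n^{-1/4}\le\ell\to0$. By Hoeffding's inequality, with probability tending to one, all neighbour counts are within $n\ell/2$ of their conditional means. The same holds for the counts within each class.

Call a point $x$ of class $a$ *typical* if $|x-\theta_a|_\tau^2\le1.01M$. By Chebyshev's inequality, this has probability $1-O(1/M)$. For a typical $x$, tilt $\gamma_a$ around $x$ as in (G3). The squared distance to $x$ then has mean at most $2.01\tau M$ and variance $O(\tau^2M)$. It is at most $\delta_n^2$ with probability at least $1/2$, so for large $n$
$$m_{a,\delta_n}(x)\ge\tfrac12\Theta e^{-0.505M}\ge2\ell/\pi_a .$$
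Every typical point is thus a core point of its own class's subsample. Condition on the class labels and apply Theorem **5.2.1**, with $C=1$, to each subsample. It shows that all but $o(n)$ points of each class lie in one cluster.

It remains to separate these clusters. Every core point $x$ has $m_{b,\delta_n}(x)\ge\ell/2$ for some $b$. By (G3), $|x-\theta_b|_\tau^2\le3.04M+2\log2\le3.05M$. Neighbours satisfy $|x-x'|_\tau^2\le\delta_n^2/\tau=2.02M$. Since
$$2\sqrt{3.05}+\sqrt{2.02}<5,$$
no edge joins core points associated with different means. The $C$ clusters are therefore distinct, which proves the theorem. ∎

**Corollary 5.3.1.** Scale the flattened vectors by $d^{-1/2}$. Assumptions (A1) and (A2) hold as in Lemma **4.0.1**. Let $\nabla$ be the $d\times d$ matrix $(\nabla x)_i=x_i-x_{i-1}$, with $x_0=0$. For each of the $s$ components, $Q^{-1}=d^2\nabla^T\nabla$.

The matrix $\nabla\nabla^T$ has eigenvalues $4\sin^2(\omega_j/2)$, where $\omega_j=(2j-1)\pi/(2d+1)$ for $j=1,\dots,d$. Its unit eigenvectors have entries $2(2d+1)^{-1/2}\cos((i-\frac12)\omega_j)$. With $u=\tau d^2$, the weights are therefore $z_j=(1+4u\sin^2(\omega_j/2))^{-1}$, each with multiplicity $s$. Comparing monotone sums with integrals gives, uniformly in $\tau$ and $d$,
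$$N_1=\frac{sd}{\sqrt{1+4u}}+O(1),\qquad N_2=\frac{sd\,(1+2u)}{(1+4u)^{3/2}}+O(1)\ge\frac{N_1}2-O(1).$$
In particular, $N_1\to\infty$ as $\tau\to0$ and $d\to\infty$.

For the grid values of a scalar function $f$,
$$|d^{-1/2}f|_\tau^2=d\,\langle\nabla f,\mathsf G\,\nabla f\rangle,\qquad\mathsf G=(I+u\nabla\nabla^T)^{-1},$$
where
$$\mathsf G_{ii'}=\frac2{2d+1}\sum_{j=1}^dz_j\big[\cos((i-i')\omega_j)+\cos((i+i'-1)\omega_j)\big].$$
The $z_j$ are decreasing and at most one. By Abel summation, $|\sum_jz_j\cos(l\omega_j)|\le1/|\sin(l\pi/(2d+1))|$. This is $O(1)$ when $|l|/d$ stays in a compact subset of $(0,2)$. At the indices of the jumps we therefore have
$$d\,\mathsf G_{ii'}=\frac{N_1}s\,\mathbf 1\{i=i'\}+O(1).$$

Write $f_a-f_b$ as a step function plus a Lipschitz function, both vanishing at zero. The step function has squared norm $[f_a-f_b]N_1/s+O(1)$. The Lipschitz part has norm $O(1)$, because $\mathsf G\le I$. By the triangle inequality,
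$$\frac{S_{ab}(\tau)}{N_1(\tau)}\to\frac{[f_a-f_b]}s\qquad\text{as }\tau\to0\text{ and }d\to\infty\text{ jointly.}$$
In the first case this gives (A3), and in the second it gives the hypothesis of Theorem **5.3.1**. ∎

**Remark 6.0.1.** By Markov's inequality, $\gamma_a(B(\theta_a,\sigma))\ge0.99$. With probability tending to one, each of the two balls therefore contains at least $0.49n$ points. The points in each ball are mutual neighbours and core points. At most $0.02n$ points lie outside the balls, so every core point has a neighbour in one of them and lies within $3\sigma$ of a mean. The two resulting groups are more than $4\sigma$ apart, so no edge joins them. ∎

# References

Balakrishnan, S., Narayanan, S., Rinaldo, A., Singh, A., Wasserman, L. (2013) Cluster trees on manifolds. *Advances in Neural Information Processing Systems* 26.

Beyer, K., Goldstein, J., Ramakrishnan, R., Shaft, U. (1999) When is "nearest neighbor" meaningful? *International Conference on Database Theory*, 217–235.

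Bogachev, V. I. (1998) *Gaussian Measures.* American Mathematical Society, Providence.

Borell, C. (1974) Convex measures on locally convex spaces. *Arkiv för Matematik* 12, 239–252.

Campello, R. J. G. B., Moulavi, D., Zimek, A., Sander, J. (2015) Hierarchical density estimates for data clustering, visualization, and outlier detection. *ACM Transactions on Knowledge Discovery from Data* 10 (1), Article 5.

Chaudhuri, K. & Dasgupta, S. (2010) Rates of convergence for the cluster tree. *Advances in Neural Information Processing Systems* 23, 343–351.

Ciollaro, M., Genovese, C. R., Wang, D. (2016) Nonparametric clustering of functional data using pseudo-densities. *Electronic Journal of Statistics* 10, 2922–2972.

Delaigle, A. & Hall, P. (2010) Defining probability density for a distribution of random functions. *The Annals of Statistics* 38, 1171–1193.

Delaigle, A., Hall, P., Pham, T. (2019) Clustering functional data into groups by using projections. *Journal of the Royal Statistical Society, Series B* 81, 271–304.

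Dereich, S. & Lifshits, M. A. (2005) Probabilities of randomly centered small balls and quantization in Banach spaces. *The Annals of Probability* 33, 1397–1421.

Ester, M., Kriegel, H.-P., Sander, J., Xu, X. (1996) A density-based algorithm for discovering clusters in large spatial databases with noise. *Proceedings of KDD-96*, 226–231.

Even, B., Giraud, C., Verzelen, N. (2024) Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Grimmett, G. R. & Marstrand, J. M. (1990) The supercritical phase of percolation is well behaved. *Proceedings of the Royal Society of London A* 430, 439–457.

Hartigan, J. A. (1981) Consistency of single linkage for high-density clusters. *Journal of the American Statistical Association* 76, 388–394.

Penrose, M. D. (1995) Single linkage clustering and continuum percolation. *Journal of Multivariate Analysis* 53, 94–109.

Penrose, M. D. (1996) Continuum percolation and Euclidean minimal spanning trees in high dimensions. *The Annals of Applied Probability* 6, 528–544.

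Seidman, S. B. (1983) Network structure and minimum degree. *Social Networks* 5, 269–287.

Sriperumbudur, B. & Steinwart, I. (2012) Consistency and rates for clustering with DBSCAN. *Proceedings of Machine Learning Research* 22, 1090–1098.

Timár, Á. (2013) Boundary-connectivity via graph theory. *Proceedings of the American Mathematical Society* 141, 475–480.

Waltz, N. (2024) Time series clustering using DBSCAN. arXiv:2403.14798.

Wang, D., Lu, X., Rinaldo, A. (2019) DBSCAN: Optimal rates for density-based cluster estimation. *Journal of Machine Learning Research* 20 (170), 1–50.
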